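# Sharp bounds for the variation of a renewal sequence in terms of its generating function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $u$ be an aperiodic renewal sequence with finite mean recurrence time $\mu$ and generating function $U$. The convergence bounds of Meyn and Tweedie for Markov chains depend on $\zeta=\sup_{|z|<1}|(1-z)U(z)|$, which they estimate by the larger quantity $\mathrm{Var}(u)=\sum_n|u(n)-u(n-1)|$. We ask how far apart these can be, and show that

$$\zeta\le \mathrm{Var}(u)\le C\,\zeta\log(e\mu)$$

with an absolute constant $C$. No minorization and no higher moment is assumed. The bound is sharp: for all large $A$ and $N$, the supremum of $\mathrm{Var}(u)$ subject to $\zeta\le A$ and $\mu\le N$ is of order $A\log N$. This gives a sharp quantitative form of Wiener's lemma for series with non-negative, non-increasing coefficients.

When the recurrence time has a finite second moment, we prove a similar result for $\sum_n|u(n)-1/\mu|$ and apply it to chains with an atom. We also show that the logarithm lost in passing from a resolvent bound on the unit circle to a total variation mixing time cannot be removed.

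KEYWORDS: renewal sequences, Wiener's lemma, entropy, resolvents, mixing times, Volterra equations

## 1 Bounds for the Renewal Variation

Consider an aperiodic, positive Harris recurrent Markov chain $\Phi$ with transition kernel $P$, invariant probability $\pi$ and an atom $\alpha$ with $\pi(\alpha)>0$; terminology is that of [14]. Let $\tau_\alpha\ge1$ be the first return time to $\alpha$, and put

$$p(n)=\mathsf P_\alpha(\tau_\alpha=n),\qquad q(n)=\mathsf P_\alpha(\tau_\alpha>n),\qquad u(n)=P^n(\alpha,\alpha),$$

with $u(0)=1$ and $u(-1)=0$. The mean of $p$ is $\mu=1/\pi(\alpha)$. Every aperiodic law on $\{1,2,\dots\}$ with finite mean arises in this way.

Write $F,Q,U$ for the generating functions of $p,q,u$. Then $1-F=(1-z)Q$, and the renewal equation gives

$$\Delta(z):=\sum_{n\ge0}[u(n)-u(n-1)]z^n=(1-z)U(z)=\frac1{Q(z)}. \tag{1}$$

Two norms of this function appear in the work of Meyn and Tweedie [15] on computable rates of convergence:

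$$\zeta=\sup_{|z|<1}|\Delta(z)|,\qquad \mathrm{Var}(u)=\sum_{n\ge0}|u(n)-u(n-1)|. \tag{2}$$

The first enters their bound on the resolvent of the chain. The second can be estimated by coupling, and in [15, Section 5] it is used in place of the first. It is noted there that the substitution is essentially harmless for stochastically monotone chains.

Our goal is to find what the substitution costs in general. Equivalently, we ask how well the size of $\Delta$ on the unit circle controls the sum of the moduli of its coefficients.

Since $Q$ has no zero in the closed disk, Wiener's lemma shows that $\mathrm{Var}(u)<\infty$. This argument is due to Erdős, Feller and Pollard [7], and it gives no estimate. We know of no earlier study of the ratio $\mathrm{Var}(u)/\zeta$, but four lines of work are close to it.

Firstly, there are bounds using strong aperiodicity. If $p(1)\ge\delta$, then [15] gives $\mathrm{Var}(u)\le32\mu^2/\delta^3$. Baxendale [2] and Bednorz [3] bound $|Q|$ from below directly, and recover the coefficients from values on a larger circle. That step requires an exponential moment.

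Secondly, there is the theory of norm-controlled inversion. Nikolski [16] showed that, for a general absolutely convergent Fourier series $f$, the coefficient norm $\|1/f\|_1$ has no bound in terms of $\|f\|_1$ and a lower bound on $|f|$ once that lower bound is at most $\|f\|_1/2$. Ohrysko [17] has recently proved that a bound exists above this threshold. For $f=Q$ that covers only the range $\mu\zeta<2$.

Extra smoothness restores control, at a polynomial cost [12]. For example, if $p$ is supported on $\{1,\dots,N\}$, then Carlson's inequality gives $\mathrm{Var}(u)\le C\zeta^{3/2}N^{3/4}$. Our bound in this case is $C\zeta\log(eN)$.

Thirdly, $\zeta$ and $\mathrm{Var}(u)$ are the $\ell^2$ and $\ell^1$ operator norms of the inverse of a triangular Toeplitz matrix with monotone entries. The $\ell^1$ norm has been bounded when the entries stay away from zero [19, 5] or are log-convex [9]. In continuous time, Shea and Wainger [18] proved that non-negative, non-increasing, convex Volterra kernels have integrable resolvents. Gripenberg [11] showed that convexity cannot be dropped for non-integrable kernels.

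Finally, in Hilbert space a resolvent bound for a contraction semigroup gives a decay rate with only a constant loss. This is Wei's form of the Gearhart–Prüss theorem [20], applied to Markov processes in [6]. Passing from $L^2$ to total variation then costs the familiar factor $\log(1/\pi(x))$. Our bounds have a similar shape, but they do not require a spectral gap.

Our proofs use the principle that a convolution which gains little entropy changes little under a shift. This goes back to the entropy theory of random walks on groups [13]; quantitative forms are in [8, 4, 10]. We combine it with dyadic localization in frequency, as used in [18]. The feature special to renewal processes is that their entropy, in excess of that of a geometric law, is monotone in time and at most $\log\mu$. All frequency bands draw on this one quantity, and so only one logarithm appears.

The results are stated in Section 2. The upper bounds are proved in Sections 3–7, and the last two sections contain the examples showing sharpness. Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line.

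## 2 Logarithmic Bounds

The main result answers the question above.

**Theorem 2.1** *If $p$ is aperiodic with finite mean $\mu$, then*

$$\zeta\le\mathrm{Var}(u)\le C\,\zeta\log(e\mu). \tag{3}$$

Under the drift condition $PV\le\lambda V+b\mathbb 1_\alpha$, with $V\ge1$ and $\lambda<1$, one has $\mu\le b/(1-\lambda)$ by [15, Proposition 4.3]. Replacing $\zeta$ by $\mathrm{Var}(u)$ therefore costs a factor of at most $C\log(eb/(1-\lambda))$, however close the chain is to being periodic.

The same method applies to the function studied in [2, 3]. Put

$$W(z)=\sum_{n\ge0}[u(n)-1/\mu]z^n,\qquad \xi=\sup_{|z|<1}|W(z)|.$$

**Theorem 2.2** *If $p$ is aperiodic with finite second moment, then*

$$\xi\le\sum_{n\ge0}|u(n)-1/\mu|\le2000\,\xi\log(2\mu). \tag{4}$$

Both bounds have the correct order, jointly in their two parameters.

**Theorem 2.3** *There is an absolute $N_0$ such that, for every integer $N\ge N_0$ and every real $A\ge88$, some aperiodic law on $\{1,\dots,N\}$ satisfies*

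$$\zeta\le A,\qquad \xi\le A,\qquad \mathrm{Var}(u)\ge cA\log N,\qquad \sum_{n\geq 0}|u(n)-1/\mu|\ge cA\log N .$$

Since (3) uses no moment beyond the first, it survives discounting and passage to continuous time.

**Theorem 2.4** (i) *Let $u$ be any renewal sequence, possibly periodic, null or transient. Then for $0<r<1$,*

$$\sum_{n\ge0}|u(n)-u(n-1)|r^n\le C\log(eQ(r))\max_{|z|=r}|\Delta(z)|,\qquad Q(r)\le\frac1{1-r}.$$

(ii) *Let $k$ be non-negative, non-increasing and integrable on $(0,\infty)$, with Laplace transform $\hat k$. Let $\varrho$ be its resolvent, defined by $\varrho+k*\varrho=k$. Then*

$$1+\int_0^\infty|\varrho|\le C\log\Big(e+e\int_0^\infty k\Big)\,\sup_{\omega\in\mathbb R}\frac1{|1+\hat k(i\omega)|}.$$

For a general analytic function, the factor in (i) must be of order $(1-r)^{-1/2}$, as the Rudin–Shapiro polynomials show.

We next return to the chain. For a signed measure $\sigma$ and a function $V\ge1$ let $\|\sigma\|_V=\sup_{|f|\le V}|\sigma(f)|$, and omit the subscript when $V\equiv1$. Put

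$$t_{\rm mix}=\min\{n\ge1:\sup_x\|P^n(x,\cdot)-\pi\|\le1/2\},\qquad t_{\rm hit}=\sup_x\mathsf E_x[\tau_\alpha].$$

**Theorem 2.5** *Let $\Phi$ be aperiodic and positive Harris recurrent, with an atom $\alpha$ of mass $1/\mu$.*

(i) *For any $V\ge1$,*

$$\sum_{n\ge1}\|P^{n+1}(\alpha,\cdot)-P^n(\alpha,\cdot)\|_V\le C\,\pi(V)\,\mu\,\zeta\log(e\mu).$$

(ii) *If $\mathsf E_\alpha[\tau_\alpha^2]<\infty$, then for all $x$ and $n\ge1$,*

$$\|P^n(x,\cdot)-\pi\|\le\frac4n\Big[\mathsf E_x[\tau_\alpha]+2000\,\mu\xi\log(2\mu)\Big].$$

(iii) *If $t_{\rm hit}<\infty$, then*

$$\tfrac14\mu\xi\le t_{\rm mix}+t_{\rm hit}\le10\,t_{\rm hit}+16000\,\mu\xi\log(2\mu).$$

Thus, without reversibility, $t_{\rm hit}$ and the scalar $\mu\xi$ determine $t_{\rm mix}+t_{\rm hit}$ to within a factor of order $\log(2\mu)$. Section 8 shows that this factor is needed.

The method of [15] passes between the unit circle and the coefficients a second time, at the level of operators. Let $\overline P=P-\Pi$, where $\Pi(x,\cdot)=\pi$. Let $M$ be the supremum over $|z|\le1$ of the norm of $(I-z\overline P)^{-1}$ on bounded functions. Theorem 3.1 of [15] states that

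$$\sup_x\|P^n(x,\cdot)-\pi\|\le\frac{M\,r^{-n}}{r-(r-1)M},\qquad n\ge1,\quad 1<r<\frac M{M-1}. \tag{5}$$

This holds for arbitrary bounded operators, so one might expect positivity to improve it. Here too, however, the loss is a logarithm and is attained.

**Theorem 2.6** *For every uniformly ergodic chain, with or without an atom,*

$$M/4\le t_{\rm mix}\le CM\log(eM).$$

*There are random walks on finite cyclic groups with $M$ arbitrarily large and $t_{\rm mix}\ge cM\log M$.*

The upper bound here is immediate from (5); our contribution is the example.

These results concern orders of magnitude. The constant in (3) depends only on a fixed cut-off function, and we have not evaluated it. We do not claim to improve the asymptotic geometric rates in [2, 3].

## 3 Bounding the entropy of a killed renewal process

In Sections 3–5, $p$ is aperiodic with finite mean. We work in the Banach algebra of series $a=\sum_{n\in\mathbb Z}a[n]z^n$ with $\|a\|_1=\sum|a[n]|<\infty$, regarded as functions on $|z|=1$. Thus $\mathrm{Var}(u)=\|\Delta\|_1$, which is finite by Wiener's lemma. A probability on $\mathbb Z_+$ is identified with its generating function, so that products are convolutions and $z^ya$ is a shift of $a$.

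For probabilities $a,b$ on $\mathbb Z_+$ write

$$H(a)=\sum_n a[n]\log\frac1{a[n]},\qquad D(a\|b)=\sum_n a[n]\log\frac{a[n]}{b[n]} .$$

We use the following standard facts. The entropy $H$ is concave and shift invariant, so $H(ab)\ge H(a)$. If $a$ has mean $m$, then $H(a)$ is at most the entropy of the geometric law with that mean, namely

$$h(m)=(1+m)\log(1+m)-m\log m,\qquad h'(m)=\log(1+1/m)\le1/m. \tag{6}$$

By Jensen's inequality,

$$D(a\|b)\ge\log\frac1{b(\operatorname{supp}a)},\qquad D(a\|b)\ge\sum_n\big(\sqrt{a[n]}-\sqrt{b[n]}\big)^2. \tag{7}$$

Let $0=S_0<S_1<\cdots$ be the renewal epochs. For real $K>0$, let $N_K$ be an independent geometric variable on $\mathbb Z_+$ with mean $K$. The law of $S_{N_K}$ is

$$g_K=\frac1{1+K(1-F)},$$

and it has mean $K\mu$. Clearing denominators gives the resolvent identity

$$g_K=\frac LK\,g_L+\Big(1-\frac LK\Big)g_Lg_K,\qquad 0<L<K. \tag{8}$$

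We measure the effect of a random shift on a probability $f$ by

$$I_L(f)=\sum_{y\ge0}g_L[y]\,D(z^yf\|f).$$

**Proposition 3.1** *If $a$ is a probability on $\mathbb Z_+$ with finite mean and $0<L<K$, then*

$$I_L(g_Ka)\le\frac L{K-L}\big[H(g_Ka)-H(g_La)\big].$$

PROOF Put $f=g_Ka$ and $\varepsilon=L/K$. Both entropies are finite by (6). By (8),

$$f=\varepsilon g_La+(1-\varepsilon)\sum_yg_L[y]z^yf.$$

Multiply the $n$th coefficient by the non-negative number $\log(1/f[n])$, and sum over those $n$ with $f[n]>0$. This gives

$$H(f)=\varepsilon\big[H(g_La)+D(g_La\|f)\big]+(1-\varepsilon)\big[H(f)+I_L(f)\big].$$

Drop the term $D(g_La\|f)\ge0$ and rearrange. □

The entropy $H(g_K)$ grows without bound. The next result isolates the part which is not accounted for by the random killing time.

**Proposition 3.2** *The excess entropy $\mathcal E(K)=H(g_K)-h(K)$ is non-decreasing on $(0,\infty)$, and $0\le\mathcal E(K)\le\log\mu$.*

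PROOF Fix $K$ and let $G(n)=\sum_{m\ge n}g_K[m]$, which is positive for every $n$. Proposition 3.1 with $a=1$ and the first inequality in (7) give, for $L<K$,

$$\frac{H(g_K)-H(g_L)}{K-L}\ge\frac{I_L(g_K)}L\ge\frac1L\sum_yg_L[y]\log\frac1{G(y)} . \tag{9}$$

In particular $K\mapsto H(g_K)$ is non-decreasing.

Let $v(n)$ be the probability that $S_k=n$ for some $k\le N_K$. On this event the process stops at $n$ with conditional probability $1/(1+K)$, and otherwise it stops beyond $n$. Hence

$$g_K[n]=\frac{v(n)}{1+K},\qquad G(n+1)\ge\frac{Kv(n)}{1+K},$$

so that $x_n:=g_K[n]/G(n+1)\le1/K$.

Now $\log(1/G(y))=\sum_{n<y}\log(1+x_n)$. By concavity, $\log(1+x)\ge xK\log(1+1/K)$ on $[0,1/K]$. Therefore

$$\sum_yg_K[y]\log\frac1{G(y)}=\sum_nG(n+1)\log(1+x_n)\ge K\log(1+1/K).$$

Let $L\uparrow K$ in (9) and apply Fatou's lemma. The derivative of $H(g_K)$, wherever it exists, is then at least $\log(1+1/K)=h'(K)$. The increment of a monotone function is at least the integral of its derivative, so $\mathcal E$ is non-decreasing.

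Finally, $\mathcal E(L)\ge-h(L)\to0$ as $L\downarrow0$, while $\mathcal E(K)\le h(K\mu)-h(K)\le\log\mu$ by (6). □

We use this through the function $\ell(K)=\log2+\mathcal E(2K)-\mathcal E(K)$. By (6) and Proposition 3.2,

$$H(g_{2K})-H(g_K)\le\ell(K),\qquad \log2\le\ell(K)\le\log(2\mu), \tag{10}$$

and for every finite set $\Lambda\subset\mathbb Z$,

$$\sum_{k\in\Lambda}\ell(2^k)\le|\Lambda|\log2+\log\mu. \tag{11}$$

## 4 Bounding the effect of a shift

Consider the probability $f_K=g_Kg_{2K}$. Since $1-f_K=(1-g_K)+g_K(1-g_{2K})$ and $\Delta(1-F)=1-z$, we have

$$\Delta(1-f_K)=(1-z)(Kg_K+2Kf_K),\qquad \|Kg_K+2Kf_K\|_1=3K. \tag{12}$$

For $y\in\mathbb Z$ define

$$A_y=\sup_{|z|=1,\ z\ne1}\frac{|1-z^y|}{|1-F(z)|}\le|y|\,\zeta. \tag{13}$$

The following estimate turns this bound on the circle into a bound on coefficients.

**Proposition 4.1** *For all $K>0$ and $y\in\mathbb Z$,*

$$\|(1-z^y)f_K\|_1^2\le16\,A_y\,\ell(K)/K.$$

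PROOF Assume $y\ne0$ and put $L=A_y/2$. If $L>K$, the right side exceeds $32\log2>4$ and there is nothing to prove. So suppose $L\le K$.

By (8), $g_{2K}=\frac12g_K+\frac12f_K$. Concavity and (10) then give $H(f_K)-H(g_K)\le2\ell(K)$. Apply Proposition 3.1 with $2K$ in place of $K$ and with $a=g_K$. Since $H(g_Lg_K)\ge H(g_K)$, we get

$$I_L(f_K)\le\frac L{2K-L}\big[H(f_K)-H(g_K)\big]\le\frac{A_y\,\ell(K)}K. \tag{14}$$

Let $w=\sum_n\sqrt{f_K[n]}\,z^n$, a unit vector in $L^2$ of the circle with normalized measure. The second inequality in (7) and Parseval's identity give

$$I_L(f_K)\ge\sum_mg_L[m]\int|1-z^m|^2|w|^2=\int2\operatorname{Re}(1-g_L)\,|w|^2. \tag{15}$$

At a point of the circle put $a=L\operatorname{Re}(1-F)\ge0$ and $b=L^2|1-F|^2$. By (13), $|1-z^y|^2\le4\min(1,b)$. Hence

$$2\operatorname{Re}(1-g_L)=\frac{2(a+b)}{1+2a+b}\ge\min(1,b)\ge\tfrac14|1-z^y|^2. \tag{16}$$

Factor each $f_K[n]-f_K[n-y]$ as a difference of squares. The Cauchy–Schwarz inequality, followed by (16) and (15), gives

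$$\|(1-z^y)f_K\|_1^2\le4\int|1-z^y|^2|w|^2\le16\,I_L(f_K).$$

Together with (14) this is the assertion. □

When there is a second moment, a single value of $K$ suffices.

**Proof of Theorem 2.2:** The lower bound is trivial. If $\xi=0$ then $W=0$, so assume $\xi>0$.

Let $Y$ have law $Q/\mu$, and put $R=(1-Q/\mu)/(1-z)=\sum_n\mathsf P(Y>n)z^n$. Then $\|R\|_1=\mathsf E[Y]<\infty$. From (1),

$$\Delta=1/\mu+(1-z)W,\qquad W=\Delta R=R/\mu+(1-Q/\mu)W. \tag{17}$$

In particular $\|W\|_1<\infty$, and

$$\mathsf E[Y]/\mu=W(1)\le\xi. \tag{18}$$

Since $U=W+1/[\mu(1-z)]$, we have $A_y\le2\xi+y/\mu$ for $y\ge0$. Take $K=108\,\xi\log(2\mu)$. By Proposition 4.1, (10) and (18),

$$\|(1-Q/\mu)f_K\|_1^2\le\mathsf E\|(1-z^Y)f_K\|_1^2\le48\,\xi\log(2\mu)/K=4/9.$$

The last expression in (17) therefore gives $\|Wf_K\|_1\le\xi+\frac23\|W\|_1$. By (12), $W(1-f_K)=(1-Q/\mu)(Kg_K+2Kf_K)$, which has norm at most $6K$. Adding these estimates and rearranging,

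$$\|W\|_1\le18K+3\xi\le2000\,\xi\log(2\mu).\qquad\square$$

## 5 Bounding the renewal variation

With only a first moment, $Y$ may be spread over arbitrarily many scales. We therefore choose $K$ separately for each frequency band.

Fix a smooth function $\varphi$ on $\mathbb R$ which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\phi_{-1}=\phi_0=1$, and for $j\ge1$ put $\phi_j(e^{i\theta})=\varphi(2^j\theta)$, $|\theta|\le\pi$. For $j\ge1$ we have $\phi_j[y]=2^{-j}\kappa(2^{-j}y)$ with a fixed Schwartz function $\kappa$. Thus for all $j\ge-1$,

$$\|\phi_j\|_1\le C,\qquad\|(1-z)\phi_j\|_1\le C2^{-j},\qquad\sum_y|y|\,|\phi_j[y]|\le C2^j. \tag{19}$$

For $j\ge0$ define

$$\psi_j=\phi_j-\phi_{j+1},\qquad\chi_j=\phi_{j-1}-\phi_{j+2}.$$

These also satisfy (19). Since $\phi_i\phi_j=\phi_j$ for $i<j$, we have $\chi_j\psi_j=\psi_j$. Since the coefficients of $\chi_j$ sum to zero,

$$\|\chi_ja\|_1\le\sum_y|\chi_j[y]|\,\|(1-z^y)a\|_1\le C2^j\|(1-z)a\|_1. \tag{20}$$

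We first show that on most bands $Q$ is close to a constant, namely the truncated mean

$$m_j=\sum_{n<2^j}q(n),\qquad1=m_0\le m_1\le\dots\le\mu .$$

**Proposition 5.1** *The numbers $\varepsilon_j=\|\chi_j(1-Q/m_j)\|_1$ satisfy $\sum_{j\ge0}\varepsilon_j\le C\log(e\mu)$.*

PROOF Write

$$m_j-Q=\sum_{n<2^j}q(n)(1-z^n)-\sum_{n\ge2^j}q(n)z^n.$$

For the first sum, (19) gives $\|\chi_j(1-z^n)\|_1\le Cn2^{-j}$. Since $q$ is non-increasing, the product of the second sum with $1-z$ has norm $2q(2^j)$. By (20), its product with $\chi_j$ has norm at most $C2^jq(2^j)$. Monotonicity also gives $2^jq(2^j)\le2^{1-j}\sum_{n<2^j}(n+1)q(n)$. Hence

$$\varepsilon_j\le\frac C{2^jm_j}\sum_{n<2^j}(n+1)q(n).$$

If $2^j>n$ then $m_j\ge q(0)+\dots+q(n)$, and the sum of $2^{-j}$ over such $j$ is at most $2/(n+1)$. Therefore

$$\sum_j\varepsilon_j\le C\sum_{n\ge0}\frac{q(n)}{q(0)+\dots+q(n)}\le C\Big(1+\int_1^\mu\frac{dx}x\Big).\qquad\square$$

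The remaining bands are controlled by entropy. It is essential here that $|J|$ and $\log\mu$ are added rather than multiplied.

**Proposition 5.2** *For every finite set $J\subset\mathbb Z_+$,*

$$\sum_{j\in J}\|\psi_j\Delta\|_1\le C\zeta\,(|J|+\log\mu).$$

PROOF By (19) and the Cauchy–Schwarz inequality, $\sum_y|y|^{1/2}|\chi_j[y]|\le C2^{j/2}$. Combine this with the first inequality in (20), Proposition 4.1 and (13). We find an absolute constant $C_1$ such that $\|\chi_jf_K\|_1\le1/2$ whenever

$$K\ge C_1\zeta\,2^j\ell(K). \tag{21}$$

By (12) and $\chi_j\psi_j=\psi_j$,

$$\psi_j\Delta=(1-z)\psi_j\,(Kg_K+2Kf_K)+(\psi_j\Delta)(\chi_jf_K).$$

Since $\|\psi_j\Delta\|_1$ is finite, (21) and (19) imply

$$\|\psi_j\Delta\|_1\le CK2^{-j}. \tag{22}$$

Let $k(j)$ be the least integer $k$ for which $K=2^k$ satisfies (21). It exists by (10), and minimality gives

$$2^{k(j)-j}<2C_1\zeta\,\ell(2^{k(j)-1}). \tag{23}$$

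Group the indices in $J$ by the value of $k(j)$. Within the group with value $k$, the numbers $2^{k-j}$ are distinct powers of two, so their sum is at most twice the largest. By (23), this sum is at most $4C_1\zeta\,\ell(2^{k-1})$. There are at most $|J|$ groups, so (22) and (11) give

$$\sum_{j\in J}\|\psi_j\Delta\|_1\le C\zeta\sum_{k\in k(J)}\ell(2^{k-1})\le C\zeta(|J|+\log\mu).\qquad\square$$

**Proof of Theorem 2.1:** The lower bound is trivial. Note also that $\zeta\ge\Delta(0)=1$.

Put $e_j=\psi_j(\Delta-1/m_j)$ and $J=\{j:\varepsilon_j>1/2\}$. By Proposition 5.1, $|J|\le C\log(e\mu)$. Proposition 5.2 then gives

$$\sum_{j\in J}\|e_j\|_1\le C|J|+\sum_{j\in J}\|\psi_j\Delta\|_1\le C\zeta\log(e\mu). \tag{24}$$

For every $j$, the identity $\Delta Q=1$ gives

$$e_j=(\psi_j\Delta)\,\chi_j(1-Q/m_j)=(e_j+\psi_j/m_j)\,\chi_j(1-Q/m_j).$$

Thus $\|e_j\|_1\le\varepsilon_j(\|e_j\|_1+C)$. For $j\notin J$ it follows that $\|e_j\|_1\le C\varepsilon_j$, and so

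$$\sum_{j\notin J}\|e_j\|_1\le C\log(e\mu). \tag{25}$$

It remains to assemble the bands. For $n\ge1$,

$$\Delta=\sum_{j=0}^{n-1}e_j+\sum_{j=0}^{n-1}\frac{\psi_j}{m_j}+\phi_n\Delta. \tag{26}$$

Summation by parts turns the middle term into

$$1-\frac{\phi_n}{m_{n-1}}-\sum_{j=1}^{n-1}\Big(\frac1{m_{j-1}}-\frac1{m_j}\Big)\phi_j.$$

This has norm at most $C$, because $m_j$ is non-decreasing. For the last term, $\Delta(1)=1/\mu$, so (19) and dominated convergence give

$$\|\phi_n(\Delta-1/\mu)\|_1\le C\sum_{y\geq 0}|\Delta[y]|\min(1,y2^{-n})\to0.$$

Hence $\limsup_n\|\phi_n\Delta\|_1\le C$. Letting $n\to\infty$ in (26) and using (24) and (25), we obtain (3). □

## 6 Bounding general renewal sequences and Volterra resolvents

Any summable, non-negative, non-increasing sequence with $q(0)=1>q(1)$ is the tail of an aperiodic law with finite mean. We apply Theorem 2.1 to two sequences of this kind.

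**Proof of Theorem 2.4:** (i) Here $q(n)=1-p(1)-\dots-p(n)$, and (1) holds in the open disk. Apply Theorem 2.1 to the tail sequence $q(n)r^n$. Its sum is $Q(r)\le1/(1-r)$, and the reciprocal of its generating function is $\Delta(rz)$.

(ii) Denote the supremum by $Z$, which we may assume finite. By the Riemann–Lebesgue lemma, $Z\ge1$. For small $\varepsilon>0$ take

$$q_\varepsilon(0)=1,\qquad q_\varepsilon(n)=\int_{(n-1)\varepsilon}^{n\varepsilon}k,\quad n\ge1.$$

This is a tail sequence of the required kind, with mean $1+\int k$. As $\varepsilon\to0$, we have $Q_\varepsilon(e^{-\varepsilon s})\to1+\hat k(s)$ uniformly on bounded subsets of $\operatorname{Re}s\ge0$.

To treat high frequencies, fix $a>0$ and split the series at $n=\lceil a/\varepsilon\rceil$. Summation by parts in the tail gives

$$|Q_\varepsilon(e^{-i\varepsilon\omega})-1|\le\int_0^{a+\varepsilon}k+\frac{\pi k(a)}{|\omega|},\qquad0<|\omega|\le\pi/\varepsilon.$$

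Choose $a$ small and then $\omega_0$ large. The right side is then at most $1/2$ for $|\omega|\ge\omega_0$ and all small $\varepsilon$. By the maximum principle, $\limsup\zeta_\varepsilon\le\max(Z,2)\le2Z$.

By Theorem 2.1, for small $\varepsilon$ the signed measures with mass $\Delta_\varepsilon[n]$ at $n\varepsilon$ have total variation at most $CZ\log(e+e\int k)$. For large real $s$, their Laplace transforms converge to $1/(1+\hat k(s))=1-\hat\varrho(s)$. Any weak-* limit point is therefore the unit mass at zero minus $\varrho(t)\,dt$. The result follows by lower semicontinuity of total variation. □

## 7 Bounding chains with an atom

For $k\ge1$ let $\beta_k=\mathsf P_\alpha(\Phi_k\in\cdot\,,\ \tau_\alpha\ge k)$, a measure of mass $q(k-1)$. The last exit decomposition and the regenerative formula for $\pi$ [14, Chapters 10 and 13] read

$$P^n(\alpha,\cdot)=\sum_{k=1}^nu(n-k)\beta_k\quad(n\ge1),\qquad\pi=\frac1\mu\sum_{k\ge1}\beta_k. \tag{27}$$

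**Proof of Theorem 2.5:** (i) Take differences in (27) and sum. The left side is at most $\mathrm{Var}(u)\sum_k\beta_k(V)=\mathrm{Var}(u)\,\mu\,\pi(V)$. Now apply Theorem 2.1.

(ii) Let $d(n)=\|P^n(\alpha,\cdot)-\pi\|$. By (27) and (18),

$$\sum_{n\ge1}d(n)\le\mu\|W\|_1+\frac1\mu\sum_{k\ge1}(k-1)q(k-1)=\mu\|W\|_1+\mu W(1)\le2\mu\|W\|_1.$$

Since $d$ is non-increasing, $d(n)\le2\mu\|W\|_1/n$. Conditioning on $\tau_\alpha$ gives

$$\|P^n(x,\cdot)-\pi\|\le2\,\mathsf P_x(\tau_\alpha>n/2)+d(\lceil n/2\rceil)\le\frac4n\big[\mathsf E_x[\tau_\alpha]+\mu\|W\|_1\big].$$

Now apply Theorem 2.2.

(iii) If $t_{\rm hit}<\infty$, then $\tau_\alpha$ has geometric tails, and the upper bound follows from (ii).

For the lower bound put $T=t_{\rm mix}$. The first renewal at or after time $T$ has mean at most $T+t_{\rm hit}$. By Wald's identity and the strong Markov property,

$$\sup_x\sum_{n<T}P^n(x,\alpha)\le\sum_{n<T}u(n)\le(T+t_{\rm hit})/\mu.$$

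Fix $x_0\in\alpha$ and let $\sigma_k=P^{kT}(x_0,\cdot)-\pi$. The kernel $P^T$ at least halves the norm of any signed measure of mass zero, so $\|\sigma_k\|\le2^{1-k}$. Also $u(kT+n)-1/\mu=\sigma_kP^n(\alpha)$. Summing over $0\le n<T$ and $k\ge0$, we find

$$\mu\xi\le\mu\|W\|_1\le4(t_{\rm mix}+t_{\rm hit}). \tag{28}$$

This is the required bound. □

## 8 Attaining the bounds for renewal sequences

Our examples are nearly periodic with period $N$, with rare disturbances of the phase. Each disturbance damps every frequency by a fixed factor, but order $\log N$ disturbances are needed to spread the phase out. We obtain them from a random generating set, following the idea of Alon and Roichman [1].

**Proposition 8.1** *Let $N$ be sufficiently large, $d=\lceil256\log N\rceil$ and $t=\lfloor(\log N)/50\rfloor$. There exist $s_1,\dots,s_d\in\{1,\dots,N\}$ with the following properties.*

(i) *The probability $\nu(z)=d^{-1}\sum_iz^{s_i}$ satisfies $\operatorname{Re}\nu(e^{i\theta})\le3/4$ for $\pi/N\le|\theta|\le\pi$.*

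(ii) *Let $B$ be the set of residues modulo $N$ of sums of at most $t$ of the $s_i$, allowing repetitions and the empty sum. Then $|B|\le N^{1/4}$ and $B\cap(B+1)=\emptyset$.*

PROOF Choose the $s_i$ independently and uniformly. For $\pi/N\le\theta\le\pi$,

$$\mathsf E[\cos(s_1\theta)]\le\frac1{2N\sin(\theta/2)}\le\frac12.$$

By Hoeffding's inequality, $\operatorname{Re}\nu(e^{i\theta})>5/8$ has probability at most $e^{-d/128}\le N^{-2}$. The derivative of $\operatorname{Re}\nu(e^{i\theta})$ is bounded by $N$. Using a grid of at most $26N$ points with spacing at most $1/(8N)$, we see that (i) fails with probability at most $26/N$.

The number of vectors $a\in\mathbb Z_+^d$ with $\sum a_i\le t$ is

$$\binom{d+t}t\le\big(e(d+t)/t\big)^t.$$

This is at most $N^{1/4}$ for large $N$, since $(d+t)/t\to12801$ and $\log(12801e)<50/4$.

For two such vectors $a,a'$, the sum $\sum(a_i-a_i')s_i$ is uniform on a subgroup of $\mathbb Z/N\mathbb Z$. It therefore equals $1$ with probability at most $1/N$. By a union bound, (ii) fails with probability at most $N^{-1/2}$. □

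**Proof of Theorem 2.3:** Put $\eta=11/A\le1/8$ and

$$F(z)=(1-\eta)z^N+\eta\,\nu(z). \tag{29}$$

Then $7N/8\le\mu\le N$. We first bound $W$ at $z=e^{i\theta}$.

If $\pi/N\le|\theta|\le\pi$, then $\operatorname{Re}(1-F)\ge\eta/4$ and $|1-z|\ge2/N$. Hence

$$|W|\le\frac4\eta+\frac N{2\mu}\le\frac5\eta.$$

If $0<|\theta|\le\pi/N$, then

$$|1-F|\ge(1-\eta)|1-z^N|-\eta|1-\nu|\ge\Big(\frac7{4\pi}-\frac18\Big)N|\theta|\ge\frac{N|\theta|}4.$$

Since $|1-Q/\mu|\le N|\theta|$, we get $|W|=|1-Q/\mu|/|1-F|\le4$.

These estimates show that $F(z)\ne1$ on the circle except at $z=1$, so $p$ is aperiodic. The maximum principle gives $\xi\le5/\eta\le A$, and (17) gives $\zeta\le1+2\xi\le11/\eta=A$.

For the lower bound, call an increment a *disturbance* if it is drawn from the second component of (29), and *ordinary* otherwise. Let $k=\lfloor t/(16\eta)\rfloor$, and let $Z$ be the number of disturbances before the $k$th ordinary increment. Then

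$$\mathsf E[Z]=\frac{k\eta}{1-\eta}\le\min(k/7,\ t/14),\qquad\mathsf P(Z>t)\le1/14.$$

The interval $[0,kN)$ contains at least $k$ and at most $k+Z$ renewal epochs. If $Z\le t$, all of them have residues in $B$. Let $b$ and $b'$ be the expected numbers of these epochs with residues inside and outside $B$ respectively. Then

$$b\ge13k/14,\qquad b'\le k\,\mathsf P(Z>t)+\mathsf E[Z]\le3k/14.$$

If $n<kN$ has residue in $B$, then $n+1$ has residue outside $B$. Since $0\in B$, this also forces $n+1<kN$. Consequently

$$\mathrm{Var}(u)\ge\sum_{\substack{0\le n<kN\\ n\bmod N\in B}}[u(n)-u(n+1)]\ge b-b'\ge\frac k2\ge cA\log N.$$

Finally, (17) gives $\|W\|_1\ge(\mathrm{Var}(u)-1)/2$, which completes the proof. □

The law (29) is the return time to $0$ for the chain on $\{0,\dots,N-1\}$ which jumps from $0$ to $n-1$ with probability $p(n)$ and otherwise moves down by one. This chain has $t_{\rm hit}\le N$, so $t_{\rm hit}+\mu\xi\le2\mu A$. On the other hand, (28) gives $t_{\rm mix}+t_{\rm hit}\ge c\mu A\log N$. Thus the logarithm in Theorem 2.5(iii) is also needed.

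## 9 Attaining the resolvent bound

The same disturbances can be added to a rotation. The rotation separates the eigenvalues, so that at any point of the unit circle only one of them is close to resonance.

**Proof of Theorem 2.6:** The halving argument used for (28) shows that $\overline P^{\,n}$ has norm at most $2^{1-\lfloor n/t_{\rm mix}\rfloor}$. Summing over $n$ gives $M\le4t_{\rm mix}$. Taking $r=1+1/(2M)$ in (5) bounds the right side by $2Mr^{-n}$, and so $t_{\rm mix}\le CM\log(eM)$.

For the example, take $\nu$, $t$ and $B$ from Proposition 8.1 and put $\eta=N^{-2}$. Consider the walk on $\mathbb Z/N\mathbb Z$ which adds $1$ at every step, and with probability $\eta$ also adds an independent sample from $\nu$. Its invariant law $\pi$ is uniform. With $z_j=e^{2\pi ij/N}$,

$$\overline P=\sum_{j=1}^{N-1}\lambda_jE_j,\qquad\lambda_j=z_j\big(1-\eta+\eta\nu(z_j)\big),$$

where $E_j$ is the projection onto the $j$th character. Each $E_j$ has norm one on bounded functions.

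Proposition 8.1(i) gives $|\lambda_j|^2\le1-\eta(1-\eta)/2$, so $1-|\lambda_j|\ge\eta/5$. Also $|\lambda_j-z_j|\le2\eta$.

Let $|z|=1$. For all but at most one $j$ we have $|1-zz_j|\ge2/N$, and hence $|1-z\lambda_j|\ge1/N$. Since

$$(I-z\overline P)^{-1}=I+\sum_{j=1}^{N-1}\frac{z\lambda_j}{1-z\lambda_j}E_j,$$

the maximum principle gives $M\le1+N^2+5/\eta\le7N^2$. In the other direction, $M\ge1/(1-|\lambda_1|)\ge N^2/2$.

If $n\le t/(4\eta)$, then with probability at least $3/4$ at most $t$ samples from $\nu$ are used in the first $n$ steps. Hence $P^n(0,B+n)\ge3/4$, whereas $\pi(B+n)\le N^{-3/4}$. For large $N$ it follows that

$$t_{\rm mix}>tN^2/4\ge cM\log M.\qquad\square$$
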